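# On spurious regressions between linear systems with unknown roots, trends and breaks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Remedies for spurious regression usually require the trending mechanism to be specified. This paper gives one that does not. Each series may come from any linear system of bounded order driven by independent sub-Gaussian shocks. Roots and initial values are unrestricted, and all coefficients may change at up to $K$ unknown nonrandom dates. We construct a $t$-statistic whose distribution, when the two series have separate shocks, is uniformly within $O((K+1)\log^3T/\sqrt T)$ of the standard normal. Given the bound $K$, we also construct an $R^2$ that estimates the mean squared coherence of the series, with a uniform error bound. For bounded $K$ and Gaussian shocks, this determines up to logarithmic factors which relationships can be distinguished from spurious ones. The $t$-test extends to fractional integration. For Gaussian series in stable innovation form it attains the power envelope against contemporaneous correlation, with nearly the largest number of breaks for which this is possible.

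## I. Introduction

Unrelated time series can produce a large $t$-statistic and a high $R^2$. Yule (1926) described the phenomenon, Granger and Newbold (1974) demonstrated it for random walks, and Phillips (1986) explained it. It was later found under long memory (Tsay and Chung, 2000), deterministic trends (Kim et al., 2004) and broken trends (Noriega and Ventosa-Santaulària, 2006).

Remedies have been developed one mechanism at a time. Sun (2004) obtains a convergent $t$-statistic whose limit depends on the memory of the data. Wang and Hafner (2018) use autoregressive filtering for fractional series, and Lin and Tu (2020) add lags for roots moderately close to unity. Our starting point is Wu et al. (2016), who ask for a unified treatment. They add trend and break regressors and apply feasible generalized least squares (FGLS) in six pairings of trend stationary and integrated series. Their limit theory concerns first-order dynamics with fixed coefficients and no breaks. Their simulations with breaks take the number, types and dates as known. Two questions remain. Can one procedure work when the mechanism is unknown? If so, which real relationships can it still detect?

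The closest general approach correlates the residuals of separately fitted models. It is due to Haugh (1976), and has been extended by Hong (1996) and, for cointegrated systems, by Pham et al. (2003). Shao (2009) gives a frequency-domain counterpart under stationary long memory. These are limit theorems for a fixed data-generating process (DGP) with restricted roots or spectra. Such limits need not be uniform, as is known for roots near unity (Mikusheva, 2007), nearly cancelling roots (Andrews and Cheng, 2012) and autocorrelation robust tests (Preinerstorfer and Pötscher, 2016). The shift test of Harris (2020) is valid in finite samples, but one series must be stationary. To our knowledge, no earlier test has been shown to have a uniformly normal null limit over all linear systems of a given order, even without breaks.

This paper answers both questions for linear systems of bounded order with independent sub-Gaussian shocks and nonrandom break dates. The class contains polynomial, exponential and harmonic trends. It allows unit, seasonal, explosive, noninvertible and cancelling roots, and breaks of any size in trend, persistence and variance. We give a $t$-statistic that is uniformly standard normal for unrelated series, provided that the number of breaks is $o(\sqrt T/\log^3T)$. Neither that number nor the dates are inputs. We then show that one quantity, the mean squared coherence $\rho^2$, governs detection. With a bounded number of breaks, a single valid test detects every relationship for which $T\rho^2$ exceeds a multiple of $\log^4T$. With Gaussian shocks, no test that guards against shared trends can detect one for which $T\rho^2\to0$.

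Several ingredients have precedents. Measures of fit based on innovations go back to Pierce (1979). Ostrovskii (2024), following Nemirovski, estimates the solution of an unknown linear recurrence in white Gaussian noise. Sarkar and Rakhlin (2019) give finite-sample bounds, with system-dependent constants, for fully observed systems that may be explosive. Choosing a fit by checking its residuals on every interval follows Davies and Kovac (2001) and Frick et al. (2014). Our main lemma combines Warren's (1968) bound on sign patterns with the midpoint device used for likelihood rates (van de Geer, 2000) and a determinant inequality.

Section II sets out the DGPs and the procedure. Section III states the results, Section IV works through an example, and Section V concludes. Proofs are in Appendix A, and two supplementary results are in Appendix B.

## II. DGPs and specifications

We observe $x_t$ and $y_t$ for $t=1,\dots,T$, with $T\ge3$. An interval is a set of consecutive dates, and $L$ is the lag operator. The Euclidean, Frobenius and operator norms are $|\cdot|$, $|\cdot|_F$ and $\|\cdot\|$. The length of an interval $J$ is $|J|$.

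*Shocks* are independent random variables $\xi$ with mean zero, variance one and $E\exp(\xi^2/\kappa^2)\le2$. They need not be identically distributed. Constants $C$ and $C_0$ depend only on $\kappa$, and $C$ may change from line to line.

All polynomials are real. A polynomial is *normalized* if its constant term is one. It is *stable* if it is normalized and has no zero in the open unit disc, so that unit roots are allowed. A sequence $m$ is a *trend of order $q$* if, for some normalized $c$ of degree at most $q$, we have $c(L)m_t=0$ whenever $t$ and $t-q$ are in its domain.

**Assumption 1 (linear systems of order $p$).** The sample is divided into at most $K+1$ nonrandom intervals, called regimes. On each regime $I$,
$$\phi_x(L)x_t=\theta_x(L)'\xi_t,\qquad \phi_y(L)y_t=\theta_y(L)'\xi_t\qquad\text{whenever }t,\ t-p\in I. \tag{1}$$
The coordinates of the finite-dimensional vectors $\xi_t$ are shocks. Each $\phi$ is a normalized polynomial and each $\theta$ is a nonzero vector of polynomials, all of degree at most $p$. The coefficients are nonrandom and may change freely between regimes. The first $p$ values of each series in each regime are arbitrary random variables.

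We call the pair *unrelated* if, on each regime, $\theta_x$ and $\theta_y$ load on disjoint coordinates of $\xi_t$. Initial values may depend on each other and on the shocks. Two series that share only a trend are therefore unrelated, even if that trend is random. TABLE 1 gives examples. Its first two rows, with breaks, contain the six cases of Wu et al. (2016) when the innovations are sub-Gaussian.

TABLE 1
*Some DGPs covered within a regime*

| Series | $\phi(z)$ | $\theta(z)'$ |
|---|---|---|
| Linear trend plus AR(1) | $(1-z)^2(1-\mu z)$ | $\sigma(1-z)^2$ |
| Random walk with drift | $(1-z)^2$ | $\sigma(1-z)$ |
| Any trend with $c(L)m_t=0$, plus noise | $c(z)$ | $\sigma c(z)$ |
| Random walk plus noise | $1-z$ | $(\sigma_1,\ \sigma_2(1-z))$ |
| ARMA with any roots | AR polynomial | MA polynomial |
| $x_t=v's_t$, $s_t=As_{t-1}+B\xi_t$, any $A$ | $\det(I-Az)$ | $v'\operatorname{adj}(I-Az)B$, if nonzero |

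The strength of a relationship is measured by the mean squared coherence
$$\rho^2=\sum_{I}\frac{|I|}{T}\int_{-\pi}^{\pi}\frac{|\theta_y(e^{i\omega})'\theta_x(e^{-i\omega})|^2}{|\theta_y(e^{i\omega})|^2\,|\theta_x(e^{i\omega})|^2}\,\frac{d\omega}{2\pi}, \tag{2}$$
where each term uses the coefficients of regime $I$. It lies in $[0,1]$ and is zero for unrelated pairs.

A second class allows long memory.

**Assumption 2 (stable innovation form of order $q$).** On each of at most $K+1$ nonrandom regimes,
$$x_t=m_t+\sigma(1-L)^{-d}a(L)^{-1}b(L)\varepsilon_{xt},$$
with the filters started from zero at the beginning of the regime. Here $m$ is a possibly random trend of order $q$. The nonrandom parameters satisfy $\sigma>0$ and $|d|\le q$, and $a,b$ are stable of degree at most $q$. All of these may change between regimes. The same holds for $y$, with its own parameters. Each of $\varepsilon_x$ and $\varepsilon_y$ is a vector of $T$ shocks, and the pair is unrelated if these vectors are independent.

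**The specification**

Each series is fitted separately. The inputs are an order $p\ge1$ and a tolerance $\lambda\ge1$. A vector $e$ is a *residual* of $x$ on an interval $J$ if
$$c(L)\{a(L)x_t-b(L)e_t\}=0\qquad\text{whenever }t,\ t-2p\in J, \tag{3}$$
for some stable $a,b$ and some normalized $c$, all of degree at most $p$. This is an ARMA equation with an unspecified trend and free initial values. The restriction of a residual to a subinterval is again a residual. Let $\mathrm{RSS}(J)$ be the infimum of $|e|^2$ over all residuals on $J$.

The stability of $a$ and $b$ restricts the fit without restricting the data. For example, an AR(1) with coefficient $\mu>1$ is an exponential trend plus a stationary series with the spectrum of an AR(1) with coefficient $1/\mu$.

A residual $e$ on $J$ and a scale $s>0$ form an *acceptable fit* if every subinterval $J'\subseteq J$ satisfies
$$|e_{J'}|^2\le \mathrm{RSS}(J')+\lambda s^2,\qquad \Big|\,|e_{J'}|/s-\sqrt{|J'|}\,\Big|\le\sqrt\lambda. \tag{4}$$
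Thus no local refit is much better, and the scale is right everywhere.

Starting at date 1, take the longest interval that has an acceptable fit, and set $\hat\varepsilon_x=e/s$ there. Repeat from the next date until the sample is exhausted. A single date always has the acceptable fit $e=0$, $s=1$. Any measurable choice among acceptable fits may be used, and one exists because the conditions are semialgebraic. Construct $\hat\varepsilon_y$ in the same way. The corrected $t$-statistic is
$$t^*=T^{-1/2}\,\hat\varepsilon_x'\hat\varepsilon_y .$$

For the corrected $R^2$ we also need the upper bound $K$. Let $\mathcal M$ be the set of block-diagonal $T\times T$ matrices $M$ with $\|M\|\le1$ and at most $K+1$ blocks. Each block must be a Toeplitz matrix $(m_{t-s})$ for which $m_1,m_2,\dots$ and $m_{-1},m_{-2},\dots$ are trends of order $4p$. Define $R^*\ge0$ by
$$R^{*2}=\frac1T\sup_{M\in\mathcal M}\big\{2\,\hat\varepsilon_y'M\hat\varepsilon_x-|M|_F^2\big\}.$$
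This is the explained sum of squares per observation in a two-sided distributed-lag regression of $\hat\varepsilon_y$ on $\hat\varepsilon_x$, with $|M\hat\varepsilon_x|^2$ replaced by its expectation under white noise.

Throughout, we require
$$\lambda\ge C_0\,p^2\log^2T,\qquad\text{and we write}\qquad \Delta=(K+1)\lambda. \tag{5}$$
Here $C_0$ is a sufficiently large constant. The choice $\lambda=p^2\log^3T$ qualifies for large $T$ and needs no knowledge of $\kappa$. Under Assumption 2 we also require $p\ge2q+C_0\log^2T$, or only $p\ge2q$ if every $d$ is an integer. The DGP, $p$ and $K$ may all vary with $T$.

## III. Solution to the spurious regression problem: uniform bounds and their limits

**The $t$-statistic**

*Proposition 1.* For every unrelated pair satisfying Assumption 1 or Assumption 2,
$$\sup_{v\in\mathbb R}\big|P(t^*\le v)-\Phi(v)\big|\le \frac{C\Delta}{\sqrt T},$$
where $\Phi$ is the standard normal distribution function.

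*Proof.* Given in Appendix A.

For fixed $p$ and the suggested $\lambda$, the bound is $O((K+1)\log^3T/\sqrt T)$. It does not involve the roots, the initial values, the sizes or spacing of the breaks, or the ratios of the variances across regimes. The breaks of the two series may coincide.

*Remark 1.* Take $p=\lceil\log^3T\rceil$ and $\lambda=p^2\log^3T$. Then $t^*$ has no input that depends on the DGP. It is asymptotically standard normal for unrelated pairs of every fixed order, under either assumption, whenever $K=o(\sqrt T/\log^9T)$.

The next result shows that, against correlated Gaussian innovations, ignorance of the mechanism costs no local power.

*Proposition 2.* Let Assumption 2 hold with $\Delta=o(\sqrt T)$. Suppose that the pairs $(\varepsilon_{xt},\varepsilon_{yt})$ are i.i.d. bivariate normal with correlation $h/\sqrt T$. Then $t^*\xrightarrow{d}N(h,1)$. If $h>0$ and the trends are nonrandom, the one-sided test based on $t^*$ has the greatest limiting power among all tests of the same asymptotic level. This includes tests that know every trend, filter and break date.

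*Proof.* Given in Appendix A.

**The coefficient of determination**

The statistic $t^*$ looks only at contemporaneous correlation. The corrected $R^2$ also captures leads, lags and relationships confined to a narrow band of frequencies, such as cointegration.

*Proposition 3.* Let Assumption 1 hold.

(a) For every pair, related or not, with probability at least $1-C/T$,
$$|R^*-\rho|\le C\sqrt{\Delta/T}.$$

(b) Suppose that $\Delta=o(\sqrt T)$. Reject when
$$|t^*|>\Phi^{-1}(1-\alpha/2)\qquad\text{or}\qquad TR^{*2}>\Delta\log T. \tag{6}$$
The rejection probability tends to $\alpha$ uniformly over unrelated pairs. It tends to one uniformly over pairs with $T\rho^2\ge4\Delta\log T$.

*Proof.* Given in Appendix A.

Adding a rejection region that is negligible under the null is the power enhancement device of Fan et al. (2015).

**What no test can do**

*Proposition 4.*

(a) Take any pair satisfying Assumption 1 with Gaussian shocks. There is an unrelated pair of order $2p$, with the same regimes, whose law is within total variation distance $(2T\rho^2)^{1/2}$ of it. Hence a test of level $\alpha$ over such unrelated pairs has power at most $\alpha+(2T\rho^2)^{1/2}$ against the given pair.

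(b) Suppose that a test has level $\alpha$ over all unrelated pairs of independent series satisfying Assumption 1 with $p=1$ and a given $K\ge1$. Its power against i.i.d. standard bivariate normal data with correlation $h/\sqrt T$, where $|h|<\sqrt T$, is at most $\alpha+|h|\sqrt T/K$.

*Proof.* Given in Appendix A.

Part (a) holds for each Gaussian alternative separately. It uses our convention that dependence carried only by initial values counts as a shared trend. Test (6) can be run with order $2p$, so the upper and lower bounds can be stated for the same null. For bounded $p$ and $K$, they place the boundary between detectable and undetectable Gaussian relationships at $\rho^2=1/T$, up to a factor of order $\log^4T$.

Part (b) shows that the conclusion of Proposition 2 is unattainable by a valid test when $K/\sqrt T\to\infty$. The number of breaks that we allow is therefore optimal up to logarithms.

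## IV. An example

Consider first
$$x_t=\cos(\pi t/2)+\xi_{1t},\qquad y_t=\cos(\pi t/2)+\xi_{2t}.$$
The sample variances converge to $3/2$, the covariance converges to $1/2$, and all covariances at lag one converge to zero. Removing a linear trend changes none of these limits. Quasi-differencing with coefficient $\mu$ multiplies the variances and the covariance by $1+\mu^2$. The sample correlation thus tends to $1/3$ in levels, after AR(1) FGLS and in first differences, and all three $t$-ratios diverge.

The pair is unrelated and has order 2, since $1+L^2$ annihilates the cycle. Hence $t^*$ is asymptotically standard normal and $R^*\to0$ in probability, although the procedure is not told that a cycle is present.

Now let $y_t=\gamma x_t+u_t$. Each of $x$ and $u$ is white noise around a linear trend (TS) or a random walk with drift (I(1)), and they have separate unit-variance shocks. The pair $(x,y)$ again has order 2. TABLE 2 evaluates (2), using
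$$\int_{-\pi}^{\pi}\frac{1}{A-B\cos\omega}\,\frac{d\omega}{2\pi}=(A^2-B^2)^{-1/2},\qquad A>|B|.$$

TABLE 2
*Mean squared coherence in the regression $y_t=\gamma x_t+u_t$*

| $x$ | $u$ | $\rho^2$ | Order of the slope at which $T\rho^2=1$ |
|---|---|---|---|
| TS | TS | $\gamma^2/(1+\gamma^2)$ | $T^{-1/2}$ |
| I(1) | I(1) | $\gamma^2/(1+\gamma^2)$ | $T^{-1/2}$ |
| TS | I(1) | $1-(1+4\gamma^2)^{-1/2}$ | $T^{-1/2}$ |
| I(1) | TS | $\lvert\gamma\rvert(4+\gamma^2)^{-1/2}$ | $T^{-1}$ |

Test (6) attains each of these rates up to logarithms, including the faster rate under cointegration, without a unit root pretest.

The test also gives a confidence set for the slope. Collect the values $\gamma_0$ at which it does not reject for the pair $(x,\,y-\gamma_0x)$. Under the conditions of Proposition 3(b), the coverage tends to $1-\alpha$ uniformly over unrelated pairs $(x,u)$.

## V. Conclusion

For linear systems of bounded order with sub-Gaussian shocks, both symptoms of spurious regression can be removed without identifying the trending mechanism. The corrected $t$-statistic is uniformly normal with almost $\sqrt T$ unknown breaks. The corrected $R^2$ estimates the mean squared coherence. With Gaussian shocks and boundedly many breaks, that quantity decides, up to logarithms, whether a relationship can be detected.

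The results are theoretical. The fits involve nonconvex optimization, the constants have not been calibrated, and we report no simulations. We do not claim that the logarithmic factors are sharp. Heavy tails, conditional heteroskedasticity, break dates driven by the shocks and nonlinear dynamics are outside our assumptions.

## Appendix A: Proofs

On an interval of length $n$, we also write $L$ for the $n\times n$ lower shift matrix. For a power series $f$, the matrix $f(L)$ is lower triangular and Toeplitz. Such matrices commute, and they are invertible when $f(0)\ne0$.

Besides textbook results, we use two published ones.

**(W)** Any $m$ polynomials of degree at most $\ell$ in $k$ real variables take at most $(8e\ell m)^k$ sign patterns in $\{-,0,+\}^m$ (Warren, 1968; Goldberg and Jerrum, 1995).

**(HW)** For a vector of shocks $\xi$, a nonrandom matrix $M$ and $u>0$,
$$P\big\{|\xi'M\xi-\operatorname{tr}M|>C(|M|_F\sqrt u+\|M\|u)\big\}\le2e^{-u}$$
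(Rudelson and Vershynin, 2013). By taking limits, this also covers quadratic forms in finitely many square-summable linear combinations of an infinite sequence of shocks.

Call a set of matrices *$k$-parametric* if it lies in the range of a map $\vartheta\mapsto P(\vartheta)/Q(\vartheta)$ on $\mathbb R^k$, where $Q>0$, and $Q$ and the entries of $P$ are polynomials of degree at most $T^4$.

**Lemma 1.** Let $\zeta=U\xi$, where $\xi$ is a sequence of shocks, $U$ is nonrandom with at most $2T$ rows, and $\|U\|\le2$. Let $\mathcal F$ be a nonrandom set of conformable matrices of one size, with at most $2T$ rows and with norm at most one. Suppose that $\mathcal F$ is covered by at most $T^k$ sets that are $k$-parametric, and put $u=k\log T$. With probability at least $1-T^{-3}$, every $M\in\mathcal F$ satisfies
$$|M\zeta|\le C(|M|_F+\sqrt u),\qquad |\zeta'M\zeta-E\zeta'M\zeta|\le C(|M|_F\sqrt u+u).$$
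The second inequality applies when the matrices are square.

*Proof.* For each parametric set, apply (W) to the polynomials $P_{ij}-lQ/(2T^3)$, with $l$ an integer and $|l|\le2T^3$. Two members of $\mathcal F$ with the same sign pattern differ by at most $1/(2T^3)$ in each entry, and hence by at most $T^{-2}$ in Frobenius norm. So $\mathcal F$ contains a $T^{-2}$-net with at most $e^{Cu}$ members.

For each member $M$ of the net, apply (HW) to $U'M'MU$ and, in the square case, to $U'MU$. Use a large multiple of $u$ as the deviation level, and note that $|M'M|_F\le|M|_F$ and $E|M\zeta|^2\le4|M|_F^2$. A union bound gives both inequalities on the net, together with $|\zeta|^2\le CT$, with the required probability. Passing from the net to $\mathcal F$ changes the left sides by at most $C$. ∎

**Lemma 2.** Under either assumption, there are vectors $\varepsilon_x$ and $\eta_x$ in $\mathbb R^T$, possibly on an enlarged probability space, with the following properties.

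1. $\varepsilon_x=U_x\xi$ for a sequence of shocks $\xi$ and a nonrandom $U_x$ with orthonormal rows.
2. $\eta_x$ is a nonrandom linear function of $\varepsilon_x$, and $|\eta_x-\varepsilon_x|\le T^{-2}|\varepsilon_x|$. Under Assumption 1, $\eta_x=\varepsilon_x$.
3. On each regime, $\sigma\eta_x$ is a residual of $x$ for some constant $\sigma>0$.

The same holds for $y$. For unrelated pairs, $\varepsilon_x$ and $\varepsilon_y$ are built from independent sets of shocks.

*Proof.* Under Assumption 1, fix a regime $I$ and drop the subscript $x$. By the Fejér–Riesz theorem, there are stable $a,b$ of degree at most $p$ and constants $k_1,k_2>0$ with $|\phi|=k_1|a|$ and $|\theta|=k_2|b|$ on the unit circle. Put $\sigma=k_2/k_1$ and
$$V(z)=\frac{\theta(z)a(z)}{\sigma\phi(z)b(z)}=\sum_{j\in\mathbb Z}V_jz^j,\qquad |z|=1. \tag{7}$$
Then $|V|=1$ almost everywhere.

Extend $(\xi_t)_{t\in I}$ to a sequence $(\xi^I_t)_{t\in\mathbb Z}$ by independent standard normal vectors. Use fresh vectors for each regime, and the same ones for $x$ and $y$. Define $\varepsilon_t=\sum_jV_j'\xi^I_{t-j}$ for $t\in I$. These variables are orthonormal because $|V|=1$, and different regimes use different shocks. When $t$ and $t-2p$ are in $I$, equations (7) and (1) give
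$$\sigma\phi(L)b(L)\varepsilon_t=a(L)\theta(L)'\xi_t=\phi(L)a(L)x_t .$$
This is (3) with $c=\phi$. Since $V$ loads on the same coordinates as $\theta$, the last claim also follows.

Under Assumption 2, keep the given $\varepsilon$. On each regime write $d=\lfloor d\rfloor+\delta$, and take the rational function $r$ of Lemma B1, with $r=1$ if $\delta=0$. Set $\eta=r(L)^{-1}(1-L)^{-\delta}\varepsilon$ on that regime. Lemma B1 gives property 2. Moreover,
$$x=m+\sigma\,\tilde a(L)^{-1}\tilde b(L)\eta,\qquad \tilde b/\tilde a=(1-z)^{-\lfloor d\rfloor}\,r\,b/a,$$
where $\tilde a,\tilde b$ are stable of degree at most $p$. Multiplying by $\tilde a(L)$ and by the polynomial that annihilates $m$ gives (3). ∎

The next lemma is the main step. It shows that no residual is much shorter than the noise, and that every residual which is about as short is close to the noise.

**Lemma 3.** Write $\varepsilon=\varepsilon_x$ and $\eta=\eta_x$. There are a number $D=Cp^2\log^2T$ and an event determined by $\varepsilon$, of probability at least $1-C/T$, on which the following holds. For every interval $J$ inside a regime, with $\sigma$ as in Lemma 2, and every residual $e$ of $x$ on $J$,
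$$\big||\eta_J|-\sqrt{|J|}\big|\le\sqrt D,\qquad |e-\sigma\eta_J|^2\le2\big(|e|^2-\sigma^2|\eta_J|^2\big)+4\sigma^2D. \tag{8}$$

*Proof.* By (HW), we may assume that $\big||\varepsilon_J|-\sqrt{|J|}\big|\le C\sqrt{\log T}$ for all intervals $J$. In particular $|\varepsilon|\le C\sqrt T$ and $|\eta-\varepsilon|\le CT^{-3/2}$. This gives the first inequality.

There are at most $T^2$ intervals, so it suffices to prove the second inequality for a fixed $J$ with failure probability $T^{-3}$. We drop the subscript $J$ and rescale so that $\sigma=1$.

*Step 1: the form of a residual.* Both $\eta$ and $e$ are residuals. In matrix form,
$$c(L)\{a(L)x-b(L)\eta\}=\tau,\qquad \tilde c(L)\{\tilde a(L)x-\tilde b(L)e\}=\tilde\tau,$$
where $\tau$ and $\tilde\tau$ vanish after their first $2p$ entries. Eliminating $x$ gives
$$e=g(L)\eta+w,\qquad g=\frac{\tilde ab}{a\tilde b},\qquad w=\frac{\tilde a}{\tilde bac}(L)\,\tau-\frac1{\tilde b\tilde c}(L)\,\tilde\tau. \tag{9}$$
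In a product or quotient of normalized polynomials, the coefficient of $z^j$ is a polynomial of degree at most $j$ in their coefficients. The entries of $g(L)$ and $w$ are therefore polynomials of degree at most $T$ in at most $10p$ parameters. We treat all of these as free, including those of the true DGP.

A stable polynomial is a product of factors $1-\mu z$ with complex $|\mu|\le1$. For these, $\|I-\mu L\|\le2$ and $\|(I-\mu L)^{-1}\|\le T$. Hence $\|g(L)\|\le(2T)^{2p}\le T^{4p}$.

*Step 2: the midpoint.* Put $B=(I+g(L))/2$ and $v=w/2$. Since $g(0)=1$, the matrix $B$ is triangular with unit diagonal. Thus $\det B=1$, and also $\|B\|\le T^{4p}$. The parallelogram law gives
$$|B\eta+v|^2=\big|\tfrac12(e+\eta)\big|^2=\tfrac12|e|^2+\tfrac12|\eta|^2-\tfrac14|e-\eta|^2 .$$
It therefore suffices to show that
$$|B\eta+v|^2\ge|\eta|^2-D. \tag{10}$$
This is immediate if $|v|>2T^{4p}|\eta|$, so assume the contrary. Set
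$$A=B'(I+vv')^{-1}B,\qquad \Lambda=24\,p\log T .$$
The eigenvalues of $A$ lie in $(0,T^{8p}]$, and $\log\det A=-\log(1+|v|^2)\ge-C\Lambda$. Furthermore,
$$\eta'A\eta=\min_{s\in\mathbb R}\big\{|B\eta+sv|^2+s^2\big\}\le|B\eta+v|^2+1. \tag{11}$$

*Step 3: truncating the eigenvalues.* For $s>-1$, let $f(s)=s/(1+s/\Lambda)$. Then $f(s)\le s$ and $-2<f(s)<\Lambda$. Put $\psi=f-f^2/(2\Lambda)$. We claim that
$$\log(1+s)\le\psi(s)\qquad\text{for }0<1+s\le T^{8p}. \tag{12}$$
We have $\psi(0)=0$ and $\psi'(s)=(1+s/\Lambda)^{-3}$. For $0\le s\le\Lambda$,
$$(1+s/\Lambda)^3\le1+7s/\Lambda\le1+s .$$
For $-1<s\le0$,
$$(1+s/\Lambda)^3\ge1+3s/\Lambda\ge1+s .$$
Integrating from zero proves (12) for $s\le\Lambda$. For larger $s$, we have $\psi(s)\ge\psi(\Lambda)=3\Lambda/8=9p\log T$, which completes the claim.

Let $F=f(A-I)$. Then $A-I-F$ is positive semidefinite and $\|F\|\le\Lambda$. Summing (12) over the eigenvalues gives
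$$\operatorname{tr}F\ge\log\det A+\frac{|F|_F^2}{2\Lambda}\ge\frac{|F|_F^2}{2\Lambda}-C\Lambda. \tag{13}$$

*Step 4: concentration.* We have $F/\Lambda=(A-I)\{A+(\Lambda-1)I\}^{-1}$. The entries of $(1+|v|^2)A$ are polynomials of degree at most $4T$ in the parameters. By Cramer's rule, $F/\Lambda$ is a ratio of polynomials of degree at most $4T^2$, and the denominator is positive for all parameter values. These matrices therefore form a $10p$-parametric set.

Apply Lemma 1 with $u=10p\log T$, and then (13). With probability at least $1-T^{-3}$, all the matrices under consideration satisfy
$$\varepsilon'F\varepsilon\ge\frac{|F|_F^2}{2\Lambda}-C\Lambda-C\big(|F|_F\sqrt u+\Lambda u\big)\ge-C\Lambda u .$$
The last step completes the square in $|F|_F$. Replacing $\varepsilon$ by $\eta$ changes the quadratic form by at most $\Lambda|\eta-\varepsilon||\eta+\varepsilon|\le C\Lambda$. Hence
$$\eta'A\eta-|\eta|^2\ge\eta'F\eta\ge-C\Lambda u .$$
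Together with (11), this proves (10). ∎

**Lemma 4.** On the event of Lemma 3, the fitted intervals and the regimes together divide the sample into at most $2K+1$ cells. On each cell $J$, we have $|\hat\varepsilon_{x,J}-\varepsilon_{x,J}|\le C\sqrt\lambda$. In particular, $|\hat\varepsilon_x-\varepsilon_x|^2\le C\Delta$.

*Proof.* Choose $C_0$ so that $\lambda\ge4D$. By (8), $\mathrm{RSS}(J)\ge\sigma^2(|\eta_J|^2-2D)$ for every interval $J$ inside a regime. Hence $(\sigma\eta_J,\sigma)$ is an acceptable fit on every such interval. A fitted interval that starts in a regime therefore reaches at least the end of that regime. It follows that there are at most $K+1$ fitted intervals, and at most $2K+1$ cells.

Fix a cell of length $n$. Let $s$ be the fitted scale there, and write $\hat\varepsilon$ and $\eta$ for the restrictions to the cell. By (4), $|s\hat\varepsilon|^2\le\sigma^2|\eta|^2+\lambda s^2$. Then (8) gives
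$$|s\hat\varepsilon-\sigma\eta|\le2\sqrt\lambda\,(s+\sigma).$$
Both $|\hat\varepsilon|$ and $|\eta|$ are within $\sqrt\lambda$ of $\sqrt n$. Consequently $|s-\sigma|\sqrt n\le3\sqrt\lambda\,(s+\sigma)$. Now use the identity
$$(s+\sigma)(\hat\varepsilon-\eta)=2(s\hat\varepsilon-\sigma\eta)-(s-\sigma)(\hat\varepsilon+\eta).$$
If $n\ge\lambda$, then $|\hat\varepsilon+\eta|\le4\sqrt n$, and so $|\hat\varepsilon-\eta|\le16\sqrt\lambda$. If $n<\lambda$, then $|\hat\varepsilon-\eta|\le|\hat\varepsilon|+|\eta|\le4\sqrt\lambda$. Finally, $|\eta-\varepsilon|\le C$. ∎

Below we write $r_x=\hat\varepsilon_x-\varepsilon_x$ and $r_y=\hat\varepsilon_y-\varepsilon_y$.

**Proof of Proposition 1:** Let $S=T^{-1/2}\varepsilon_x'\varepsilon_y$. Then
$$\sqrt T\,(t^*-S)=r_y'\varepsilon_x+r_x'\varepsilon_y+r_x'r_y .$$
Lemma 4 bounds the last term by $C\Delta$.

The vector $r_y$ may depend on $\varepsilon_x$ through the initial values or trends, so we bound the first term uniformly. Condition on $\varepsilon_y$. This fixes $\eta_y$ and leaves the law of $\varepsilon_x$ unchanged. By (9) and Lemma 4, on each cell $J$ of $y$ the vector $r_{y,J}$ lies in the set
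$$\big\{s_0\big(g(L)\eta_{y,J}+w\big)-\varepsilon_{y,J}\big\}\cap\big\{r:|r|\le C\sqrt\lambda\big\},$$
where $s_0$ and the $10p$ parameters range over all real values. This set is now nonrandom and $(10p+1)$-parametric.

Rescale it to the unit ball, regard its members as row vectors, and apply Lemma 1 for every interval $J$. With probability at least $1-C/T$,
$$|r_{y,J}'\varepsilon_{x,J}|\le C\sqrt{\lambda p\log T}\le C\lambda$$
on every cell. Summing over cells gives $|r_y'\varepsilon_x|\le C\Delta$. The second term is symmetric. Thus
$$|t^*-S|\le C\Delta/\sqrt T \tag{14}$$
on an event of probability at least $1-C/T$ that is determined by $(\varepsilon_x,\varepsilon_y)$ alone.

It remains to treat $S$. Let $u_i$ be the columns of $U_x$, so that $|u_i|\le1$ and $\sum_i|u_i|^2=T$. Given $\varepsilon_y$, we have $\sqrt T\,S=\sum_i(u_i'\varepsilon_y)\xi_i$, a sum of independent variables with total variance $|\varepsilon_y|^2$. By the Berry–Esseen theorem, the conditional Kolmogorov distance of $S$ from $N(0,|\varepsilon_y|^2/T)$ is at most $C\sum_i|u_i'\varepsilon_y|^3/|\varepsilon_y|^3$. Sub-Gaussianity gives
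$$E\sum_i|u_i'\varepsilon_y|^3\le C\sum_i|u_i|^3\le CT .$$
By (HW), $\operatorname{Var}(|\varepsilon_y|^2)\le CT$. Hence $P(|\varepsilon_y|^2<T/2)\le C/T$ and $E\big||\varepsilon_y|^2/T-1\big|\le C/\sqrt T$. For $s\ge1/2$, the Kolmogorov distance between $N(0,s)$ and $N(0,1)$ is at most $C|s-1|$. So $S$ is within $C/\sqrt T$ of the standard normal, and (14) completes the proof. ∎

**Proof of Proposition 2:** When $h=0$, the event on which (14) holds has probability tending to one. It is determined by $(\varepsilon_x,\varepsilon_y)$, and on it (14) holds whatever the trends are.

Under $h=0$, the log likelihood ratio of these innovations is $hS-h^2/2+o_p(1)$. The laws with correlation $h/\sqrt T$ are therefore contiguous to those with correlation zero, and $t^*-S\to0$ in probability under them as well. Le Cam's third lemma gives $S\xrightarrow{d}N(h,1)$.

With nonrandom trends and a known mechanism, the data are a one-to-one function of the innovations. By the Neyman–Pearson lemma, the greatest limiting power at level $\alpha$ is then $1-\Phi(\Phi^{-1}(1-\alpha)-h)$. The test based on $t^*$ attains it. ∎

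**Proof of Proposition 3:** Let $\Gamma=E\varepsilon_y\varepsilon_x'=U_yU_x'$. We first show that
$$\Gamma\in\mathcal M,\qquad 0\le T\rho^2-|\Gamma|_F^2\le8p(K+1). \tag{15}$$

Clearly $\|\Gamma\|\le1$, and $\Gamma$ is block-diagonal over the regimes. Its block on regime $I$ is $\Gamma_I=(\gamma_{t-s})$, where the $\gamma_j$ are the Fourier coefficients of $H(z)=V_y(z)'V_x(1/z)$. By (7), $|H|^2$ is the integrand in (2), and $H=P/Q$ for polynomials of degree at most $4p$ with $Q\ne0$. Therefore
$$\sum_iQ_i\gamma_{j-i}=0\qquad\text{for }j<0\text{ and for }j>4p .$$
Solving for the term with the lowest nonzero coefficient of $Q$ shows that $\gamma_1,\gamma_2,\dots$ is a trend of order $4p$. Using the highest nonzero coefficient shows the same for $\gamma_{-1},\gamma_{-2},\dots$. Thus $\Gamma\in\mathcal M$.

The Hankel matrix $(\gamma_{i+j-1})_{i,j\ge1}$ consequently has rank at most $4p$. Its norm is at most one, since it is a submatrix of the operator of multiplication by $H$. Its squared Frobenius norm, $\sum_{j\ge1}j\gamma_j^2$, is therefore at most $4p$. The same holds for negative lags. By Parseval's identity,
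$$|I|\int|H|^2\frac{d\omega}{2\pi}-|\Gamma_I|_F^2=\sum_j\min(|j|,|I|)\,\gamma_j^2\in[0,8p].$$
Summing over regimes proves (15).

There are at most $T^K$ partitions into at most $K+1$ intervals. For each one, the corresponding part of $\mathcal M$ is $(K+1)(16p+1)$-parametric. Apply Lemma 1 to $M\varepsilon_x$, to $M'\varepsilon_y$, and to $\varepsilon_y'M\varepsilon_x$, the last viewed as a quadratic form in the stacked vector $(\varepsilon_x,\varepsilon_y)$. In each case $u\le C\Delta$. Expand
$$\hat\varepsilon_y'M\hat\varepsilon_x=\varepsilon_y'M\varepsilon_x+r_y'M\varepsilon_x+\varepsilon_y'Mr_x+r_y'Mr_x$$
and use Lemma 4. With probability at least $1-C/T$, all $M\in\mathcal M$ satisfy
$$\big|\hat\varepsilon_y'M\hat\varepsilon_x-\operatorname{tr}(M'\Gamma)\big|\le C\big(|M|_F\sqrt\Delta+\Delta\big).$$

For a lower bound on $R^*$, take $M=\Gamma$. For an upper bound, use $\operatorname{tr}(M'\Gamma)\le|M|_F|\Gamma|_F$ and maximize over $|M|_F$. This gives
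$$|\Gamma|_F^2-2C|\Gamma|_F\sqrt\Delta-2C\Delta\le TR^{*2}\le\big(|\Gamma|_F+C\sqrt\Delta\big)^2+2C\Delta .$$
Hence $\big|\sqrt T R^*-|\Gamma|_F\big|\le C\sqrt\Delta$, and (15) yields part (a).

For part (b), take $T$ large. If the pair is unrelated, then $\rho=0$, so the second event in (6) has probability at most $C/T$. Proposition 1 then gives the limit $\alpha$. If $T\rho^2\ge4\Delta\log T$, then with probability at least $1-C/T$,
$$\sqrt TR^*\ge2\sqrt{\Delta\log T}-C\sqrt\Delta>\sqrt{\Delta\log T}. \qquad ∎$$

**Proof of Proposition 4:** (a) We may assume $T\rho^2\le1/2$. The vector $(\varepsilon_x,\varepsilon_y)$ is Gaussian. Let $s_i$ be the singular values of $\Gamma$. By (15), its Kullback–Leibler divergence from $N(0,I_{2T})$ is
$$-\tfrac12\sum_i\log(1-s_i^2)\le|\Gamma|_F^2\le T\rho^2 .$$
By Pinsker's inequality, it can be coupled with a standard normal vector $(\tilde\varepsilon_x,\tilde\varepsilon_y)$ so that the two differ with probability at most $(T\rho^2/2)^{1/2}$.

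On each regime, using the notation of Lemma 2, set
$$\tilde x=x+\sigma a(L)^{-1}b(L)(\tilde\varepsilon_x-\varepsilon_x),$$
and define $\tilde y$ likewise. After the first $2p$ dates of the regime,
$$\phi(L)a(L)\tilde x_t=\sigma\phi(L)b(L)\tilde\varepsilon_{xt}.$$
Thus $(\tilde x,\tilde y)$ is an unrelated pair of order $2p$. It equals $(x,y)$ whenever the coupling succeeds.

(b) Let $\delta=|h|/\sqrt T$, which we may assume positive. Let $f$ be the density of one observation $(x_t,y_t)$, and let $f_0$ be the density of $N(0,(1-\delta)I_2)$. The covariance matrix of $f$ has eigenvalues $1\pm\delta$, so
$$f\ge\frac{1-\delta}{\sqrt{1-\delta^2}}\,f_0\ge(1-\delta)f_0 .$$
Hence $f=(1-\delta)f_0+\delta f_1$ for some density $f_1$, a contamination model in the sense of Huber (1964).

Condition on the $N$ dates drawn from $f_1$ and on their values. Start a new regime at each such date. The two series are then independent and unrelated, and they satisfy Assumption 1 with $p=1$ and at most $N$ breaks. The conditional rejection probability is at most $\alpha$ when $N\le K$. Finally, $P(N>K)\le T\delta/K=|h|\sqrt T/K$. ∎

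## Appendix B: Supplementary results

The first result approximates a fractional filter by a stable rational one. It uses the representation of long memory as a mixture of AR(1) filters (Granger, 1980) and a standard dyadic quadrature.

**Lemma B1.** For $0<\delta<1$ there is a ratio $r$ of stable polynomials, of degree at most $C\log^2T$, such that on every interval of length at most $T$,
$$\|r(L)^{-1}(1-L)^{-\delta}-I\|\le T^{-2}.$$

*Proof.* Comparing coefficients shows that $(1-z)^{-\delta}=\int_0^1(1-uz)^{-1}\mu(du)$, where $\mu$ is the Beta$(\delta,1-\delta)$ law. Put $\ell=\lceil\log_2 2T\rceil$ and $n=\lceil\log_2(8eT^3)\rceil$. Divide $[0,1]$ at the points $1-2^{-j}$, for $j=1,\dots,\ell$. On each piece, use Gaussian quadrature to replace $\mu$ by a positive measure with at most $n$ atoms and the same moments of order below $n$.

Call the resulting probability measure $\tilde\mu$, and let $r(z)=\int(1-uz)^{-1}\tilde\mu(du)$. Then $r(0)=1$. In the open unit disc, $r$ has no pole and $\operatorname{Re}r\ge1/2$. So $r$ is a ratio of stable polynomials of degree at most $n(\ell+1)$.

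Let $|z|\le s=1-1/T$. If $u_0$ is the left endpoint of the piece containing $u$, then
$$|1-u_0z|\ge\max(1-u_0,\,1/T)\ge2|u-u_0| .$$
The Taylor polynomial of degree $n-1$ of $u\mapsto(1-uz)^{-1}$ at $u_0$ therefore has error at most $2T2^{-n}$. Hence $|r(z)-(1-z)^{-\delta}|\le4T2^{-n}$. The function $f=(1-z)^{-\delta}/r-1$ thus satisfies $|f|\le8T2^{-n}$ on $|z|\le s$.

With $W=\operatorname{diag}(s^t)$, we have $f(L)=W^{-1}f(sL)W$. The norm of a Toeplitz matrix is at most the supremum of the modulus of its symbol. It follows that
$$\|f(L)\|\le s^{-(T-1)}\,8T2^{-n}\le8eT2^{-n}\le T^{-2}. \qquad ∎$$

The second result shows that plain least squares suffices when there are no breaks.

**Lemma B2.** Suppose it is known that $K=0$. For each series, take any full-sample residual with $|e|^2\le(1+1/T)\mathrm{RSS}$ and set $\hat\varepsilon=\sqrt T\,e/|e|$. If $\mathrm{RSS}=0$, set $\hat\varepsilon=0$. Then Propositions 1–3 hold for these residuals, with $\Delta=C_0p^2\log^2T$.

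*Proof.* Work on the event of Lemma 3. If $\mathrm{RSS}=0$, then (8) gives $|\eta|^2\le2D$. Otherwise $|e|^2\le\sigma^2(|\eta|^2+C)$, so (8) gives $|e/\sigma-\eta|\le C\sqrt D$. Rescaling $e/\sigma$ to length $\sqrt T$ moves it by $\big|\sqrt T-|e|/\sigma\big|\le C\sqrt D$.

In both cases the conclusion of Lemma 4 holds with a single cell, and $\hat\varepsilon$ is a scalar multiple of a residual. The proofs of Propositions 1–3 use nothing else about the fit. ∎
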